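# Convergence of General Simulated Annealing by Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yao (1991) gave a convergence theorem for simulated annealing (SA) on a finite space in which both the generation and the acceptance probabilities vary with time. It assumes monotone probabilities, a slow-cooling condition, and a regular parametrization of the transition matrices by functions from one of two classes, CAM or RCBV. This paper gives a short, self-contained proof that uses no ergodic coefficients and no ergodicity criteria for nonstationary chains. The chain is coupled with a process that has exactly the stationary distribution at every step, and the two Borel–Cantelli lemmas show that the two eventually coincide. The parameter is taken to be eventually non-increasing, as a temperature is. Yao's definition leaves this unstated; we show that it is automatic for CAM and that the theorem is false without it for RCBV.

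**KEYWORDS** — Simulated Annealing, Strong Ergodicity, Coupling, Nonstationary Markov Chains.

## 1 Introduction

SA [1] searches for a minimum of a cost function by making random local moves, and it accepts uphill moves less and less often as a temperature is lowered. Its convergence under logarithmic cooling was established in [2, 3, 4]. Yao [5] allowed the generation probabilities to change as well, so that the search can take long steps early and short steps late. His main result is the convergence theorem for this general model [5, Theorems 4.3 and 4.4].

Yao's proof bounds the ergodic coefficient of a block of steps and deduces weak ergodicity from a block criterion [6]. It then invokes a theorem of Anily and Federgruen [7] to pass from weak to strong ergodicity. The shortest complete route we know first shows that the stationary distributions have summable variation, and then applies the limit theorem of Dobrushin and of Madsen and Isaacson [6, 8], which has a concise proof in [9]. That route still needs the block bound, the contraction and submultiplicativity properties of the coefficient, a product estimate and a telescoping estimate.

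This paper replaces all of these by one construction. We run SA with random maps, which collapse the whole space to a point infinitely often. A companion process follows the same maps, but is occasionally corrected so that its distribution is always the current stationary one. Only finitely many corrections occur. After the first collapse that follows the last correction, SA and the companion are equal for ever.

The separate devices are classical. Coupling is due to Doeblin, and was applied to nonstationary chains in [10] and to SA in [11]. Collapse of random maps is the idea behind [12, 13], and the correction is the usual maximal coupling [14]. Steering towards a centre of the graph comes from [3, 5]. The two function classes, and their use to control the stationary distributions, come from [7]. The tree formula and its proof are due to Ventcel and Freidlin [15]; see [16], which also records the reading of tree weights as probabilities for a random map. Our contribution is to combine resets and corrections into a proof of the theorem, which we have not seen done elsewhere.

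Section 2 reviews the model. Section 3 explains why the other principal claim of [5], on neighbourhood size, cannot be proved. Section 4 proves the convergence theorem; the whole proof is in Sections 4.1 and 4.2. Section 5 applies the argument to Yao's generation functions on Hamming spaces, and Section 6 concludes.

## 2 A Brief Review of the General Model

Let $S$ be a finite set of configurations, $c$ a non-constant cost function, and $S^*$ the set of its global minima. Each $X$ has a neighbourhood $N_X\subseteq S\setminus\{X\}$. The neighbour relation is symmetric and its graph is connected. Let $d_{XY}$ be the graph distance, and put

$$r=\min_X\max_Y d_{XY},$$

where the minimum is over those $X$ that have a neighbour of higher cost. A configuration $C$ attaining the minimum is called a *centre*. Connectedness and non-constant cost are what make $r$ finite in [5].

At step $n$, a neighbour $Y$ of the current configuration $X$ is generated with probability $g_{XY}(n)$ and then accepted with probability $a_{XY}(n)$. We require only $\sum_{Y\in N_X}g_{XY}(n)\le1$, so a step may generate nothing. The transition matrix $P(n)$ has entries

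$$p_{XY}(n)=g_{XY}(n)a_{XY}(n)\quad(Y\in N_X),\qquad p_{XX}(n)=1-\sum_{Y\in N_X}p_{XY}(n),$$

and zeros elsewhere. Let $g^-(n)$ and $a^-(n)$ be the minima of $g_{XY}(n)$ and $a_{XY}(n)$ over all pairs of neighbours.

Write $p_{XY}(m,n)$ for the entries of $P(m+1)\cdots P(n)$. The chain is *weakly ergodic* if $p_{XY}(m,n)-p_{X'Y}(m,n)\to0$ as $n\to\infty$, for all $m,X,X',Y$. It is *strongly ergodic* if there is a distribution $\pi^*$ with $p_{XY}(m,n)\to\pi^*_Y$ for all $m,X,Y$.

Yao's hypotheses are the following.

- **(Y1)** For $Y\in N_X$, $g_{XY}(n)$ is non-increasing for large $n$.
- **(Y2)** If $c_Y>c_X$, then $a_{XY}(n)$ is decreasing for large $n$ and tends to $0$. If $c_Y\le c_X$, then $a_{XY}(n)=1$.
- **(Y3)** $\sum_k[g^-(kr)a^-(kr)]^r=\infty$.

Taking $\varepsilon_n=g^-(n)a^-(n)$, we see that they imply a weaker condition.

- **(C)** The acceptance probability of each uphill move tends to $0$. There are numbers $0\le\varepsilon_n\le g^-(n)a^-(n)$, non-increasing for large $n$, with $\sum_k\varepsilon_{kr}^{\,r}=\infty$.

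Under (C), $\varepsilon_n>0$ for large $n$. Then $P(n)$ is irreducible, and so it has a unique stationary distribution $\pi(n)$.

## 3 The Comparison of Neighbourhoods

Theorem 3.1 of [5] asserts that larger neighbourhoods increase the probability of reaching a global minimum. In the precise form given in its proof, moves of Hamming length at most $M$ are compared with moves of length 1. The minimum is at distance $l\ge M$, and $l$ steps are allowed. Inequality (33) there counts $l/M$ long moves where $\lceil l/M\rceil$ are needed, and the assertion itself fails.

**Proposition 3.1** *Let $S=\{0,1\}^d$ with $d\ge40$. Let the cost be $0$ at $X^*$ and $1$ elsewhere, and start at Hamming distance 3 from $X^*$. At any temperatures, standard SA is more likely to reach $X^*$ within three steps with uniform moves of length 1 than with uniform moves of length at most 2.*

*Proof:* Every move is accepted until $X^*$ is reached. With moves of length 1 the probability is $6/d^3$.

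With the longer moves there are $D=d(d+1)/2$ neighbours. Six sequences of two moves end at $X^*$. A sequence of three moves makes at most six flips, so if it ends at $X^*$ it touches at most one coordinate besides the three required ones. Ten moves are available within four given coordinates, so there are at most $10^3d$ such sequences. The probability is therefore at most

$$\frac6{D^2}+\frac{1000\,d}{D^3}<\frac{24}{d^4}+\frac{8000}{d^5}<\frac6{d^3}.$$

Q.E.D.

The convergence theorem does not depend on this comparison.

## 4 Convergence of the General Model

### 4.1 Preliminaries

The following definitions are those of [7], as used in [5].

**Definition 4.1** Let $\mathcal F$ be a class of real functions on $(0,1]$, closed under sums, products and negation.

- It is *CAM* if its members are $C^1$, have their derivatives in $\mathcal F$, and change sign only finitely often.
- It is *RCBV* if its members have bounded variation, and so does every bounded quotient of two members. A quotient is taken on the set where its denominator is nonzero.

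**Definition 4.2** An *extension* of $\{P(n)\}$ is a family of transition matrices $\overline P(v)$, $0<v\le1$, with $\overline P(v_n)=P(n)$ for some sequence $v_n\to0$. It is *regular* if the closed communicating classes of $\overline P(v)$ are the same for all small $v$. It is *ordered* if $v_n$ is non-increasing for large $n$.

An extension by a falling temperature is ordered. Section 4.3 shows that nothing true is lost by assuming this property.

**Proposition 4.1** *Let $P(n)$ be irreducible for large $n$. Suppose it has an ordered regular extension whose entries lie in a class $\mathcal F$ that is CAM or RCBV. Then*

$$\sum_{n\ \mathrm{large}}\|\pi(n)-\pi(n-1)\|_1<\infty. \tag{1}$$

*Proof:* Choose a random map $F:S\to S$ with independent values, where $F(X)=Y$ has probability $\overline p_{XY}(v)$. Let $E_Y$ be the event that every orbit of $F$ contains $Y$. Equivalently, $F$ has a single cycle and $Y$ lies on it. The probability $w_Y(v)$ of $E_Y$ is a sum of products of entries, so $w_Y$ and $W=\sum_Yw_Y$ lie in $\mathcal F$.

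The event $E_X$ does not depend on $F(X)$. Splitting $E_Y$ according to the predecessor $X$ of $Y$ on the cycle therefore gives

$$w_Y=\sum_X \mathrm{Prob}\{E_X\text{ and }F(X)=Y\}=\sum_Xw_X\,\overline p_{XY}.$$

By regularity, $\overline P(v)$ is irreducible for small $v$. Then $w_Y(v)>0$, since $F$ may send each $X\ne Y$ one step along a shortest path of positive probability to $Y$. Hence $\pi_Y(n)=(w_Y/W)(v_n)$ for large $n$.

The quotient $w_Y/W$ takes values in $[0,1]$. In the RCBV case it has bounded variation by definition. In the CAM case its derivative has numerator $w_Y'W-w_YW'\in\mathcal F$, so the quotient is monotone near $0$ and has bounded variation there. Since $v_n$ is eventually monotone, (1) follows.

Q.E.D.

### 4.2 The convergence theorem

**Theorem 4.1** *Under (C), the chain is weakly ergodic. If (1) also holds, then $\pi(n)$ has a limit $\pi^*$, and $p_{XY}(m,n)\to\pi_Y^*$ for all $m,X,Y$.*

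*Proof:* **Resets occur infinitely often.** Fix a centre $C$. Put $\varphi(C)=C$, and for $X\ne C$ let $\varphi(X)$ be a neighbour of $X$ that is nearer to $C$. The iterate $\varphi^r$ is constant. For large $n$,

$$p_{X\varphi(X)}(n)\ge\varepsilon_n\qquad\text{for all }X. \tag{2}$$

For $X\neq C$ this is immediate from (C). For $X=C$, take a neighbour $Y$ of higher cost. Eventually $a_{CY}(n)\le\frac12$, and then $p_{CC}\ge g_{CY}(1-a_{CY})\ge g_{CY}a_{CY}\ge\varepsilon_n$.

Let $U_1,U_2,\dots$ be independent and uniform on $[0,1)$. For each $n$ and $X$, cut $[0,1)$ into intervals labelled by $Y\in S$, of lengths $p_{XY}(n)$, with the interval of $\varphi(X)$ first. Let $F_n(X)$ be the label of the interval containing $U_n$. Then $X_n=F_n(X_{n-1})$ is the SA chain. By (2), for large $n$, $U_n<\varepsilon_n$ forces $F_n=\varphi$.

Call the $k$-th block of $r$ steps a *reset* if $U_n<\varepsilon_{kr}$ for all $(k-1)r<n\le kr$. These events are independent and have probabilities $\varepsilon_{kr}^{\,r}$. By the second Borel–Cantelli lemma, almost surely infinitely many occur. For large $k$ we have $\varepsilon_{kr}\le\varepsilon_n$ throughout the block, so the maps of a reset compose to the constant map $\varphi^r$. Thus, almost surely,

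$$\text{any two sequences obeying }x_n=F_n(x_{n-1})\text{ for all large }n\text{ are eventually equal.} \tag{3}$$

Applying (3) to two copies of the chain started at time $m$ gives weak ergodicity.

**Corrections occur finitely often.** Assume (1), which implies that $\pi(n)$ has a limit $\pi^*$. We construct, from some large time on, a process $Z_n$ with distribution $\pi(n)$. Its initial value and the choices below use fresh randomness, independent of the $U_n$.

Given $Z_{n-1}=X$, keep this value with probability $\min\{1,\pi_X(n)/\pi_X(n-1)\}$. Otherwise make a *correction*: draw a new value $Y$ with probability proportional to $(\pi_Y(n)-\pi_Y(n-1))^+$. The resulting value $Z'_{n-1}$ has distribution

$$\min\{\pi(n-1),\pi(n)\}+(\pi(n)-\pi(n-1))^+=\pi(n),$$

and it is independent of $U_n$. So $Z_n=F_n(Z'_{n-1})$ has distribution $\pi(n)P(n)=\pi(n)$, as required.

A correction at step $n$ has probability $\frac12\|\pi(n)-\pi(n-1)\|_1$. By (1) and the first Borel–Cantelli lemma, almost surely $Z_n=F_n(Z_{n-1})$ for all large $n$.

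Now start the SA chain at $X_m=X$. By (3), almost surely $X_n=Z_n$ for all large $n$. Hence

$$|p_{XY}(m,n)-\pi_Y(n)|\le\mathrm{Prob}\{X_n\ne Z_n\}\longrightarrow0 .$$

Q.E.D.

**Theorem 4.2** (Yao [5, Theorems 4.3 and 4.4]) *Under (Y1)–(Y3), the SA chain is weakly ergodic. Suppose also that it has an ordered regular extension with entries in a CAM or RCBV class. Then:*

1. *for large $n$, $P(n)$ has a unique stationary distribution $\pi(n)$, and $\pi(n)$ has a limit $\pi^*$;*
2. *the chain is strongly ergodic, with $p_{XY}(m,n)\to\pi^*_Y$ for all $m,X,Y$;*
3. *if $\pi^*$ vanishes outside $S^*$, then $\mathrm{Prob}\{X_n\in S^*\}\to1$ from every initial distribution.*

*Proof:* (Y1)–(Y3) imply (C), and Proposition 4.1 gives (1). Theorem 4.1 then gives weak ergodicity and the first two assertions. The third follows by summing over $Y\in S^*$.

Q.E.D.

### 4.3 The order of the parameter values

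Definition 4.5 of [5] asks only that $v_n\to0$. This subsection settles that literal reading. It is not used in the proof above.

**Proposition 4.2** *Under (Y1)–(Y3), every extension with entries in a CAM class is ordered. For RCBV classes, Theorem 4.2 becomes false if the word "ordered" is deleted.*

*Proof:* **CAM.** Let $f=\overline p_{XY}$ for an uphill move. For large $n$ the values $f(v_n)$ are positive and non-increasing, and they tend to $0$. Since $f''\in\mathcal F$, the function $f'$ is monotone near $0$. So near $0$ it vanishes either identically or nowhere, and the first case is impossible. Thus $f$ is strictly monotone near $0$, and it must be increasing. Therefore $v_{n+1}\le v_n$ for large $n$.

**RCBV.** Take the path $1-2-3$ with $c_3<c_1<c_2$. Let $Q(s)$ be the matrix with zero row sums whose nonzero off-diagonal entries are

$$q_{12}=s,\qquad q_{21}=1,\qquad q_{23}=s,\qquad q_{32}=s^3.$$

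Put $P(n)=I+t_nQ(s_n)$, where $0<s_n,t_n\le\frac12$ and $s_n\to0$. This is an SA chain: uphill moves are always generated and are accepted with probability $p_{XY}(n)$, while downhill moves are generated with probability $p_{XY}(n)$ and are always accepted. The distribution $\pi(n)$ is proportional to $(1,s_n,1/s_n)$, so $\pi^*=(0,0,1)$.

Divide time into finite *phases*. In phase $k$, let $s_n$ have a constant value $s$, and let $t_n\le s^k$ be strictly decreasing and smaller than all positive entries of the matrices of earlier phases. Then (Y1) and (Y2) hold. Two kinds of phase are available.

- By taking the $t_n$ very small with a prescribed sum $h$, we can make the product over a phase as close to $e^{hQ(s)}$ as we wish.
- By keeping the $t_n$ within a factor 2 of each other for long enough, we can make a phase contribute at least 1 to the sum in (Y3).

For $\sigma=\frac12,\frac14,\frac18,\dots$ in turn, run one phase of the second kind with $s=\sigma$. This secures (Y3). Follow it by finitely many phases of the first kind, alternating between $s=\sigma$ and $s=\sigma^3$. By the Lie product formula $e^{A+B}=\lim_L(e^{A/L}e^{B/L})^L$, their product can approximate $e^{hR}$ for any $h>0$, where $R=Q(\sigma)+\sigma^{-2}Q(\sigma^3)$. By detailed balance, the stationary distribution of $R$ gives state 3 mass at most

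$$\frac{4\sigma^2}{(1+\sigma^{-2})(\sigma^3+\sigma^7)}\le4\sigma .$$

With $h$ large, we can therefore make these phases end in state 3 with probability at most $5\sigma$, from any start. Hence $\liminf_n p_{X3}(m,n)=0\ne\pi_3^*$.

It remains to give the extension. List the steps in order of decreasing $s_n$, breaking ties by increasing $n$. If $n$ is the $i$-th step in the list, put $v_n=1/i$ and $(s(v),t(v))=(s_n,t_n)$ for $1/(i+1)<v\le1/i$. Then $v_n\to0$, the function $s(v)$ is monotone, and each phase occupies an interval. The extension $I+t(v)Q(s(v))$ is regular. We show that the polynomials in $s(v),t(v)$ form an RCBV class.

Let $f/g$ be a bounded quotient of nonzero polynomials, with any common power of $t$ cancelled. The case $g=1$ covers the members of the class themselves. Since $t\le s^k$ in phase $k$, $t$ is eventually negligible against every fixed power of $s$. Boundedness therefore forces $g(s,0)\not\equiv0$. So there are constants $b,K$ such that, in every late phase $k$ and for $0\le t\le s^k$, we have $|g(s,t)|\ge s^b$ and $|\partial_t(f/g)|\le Ks^{-2b}$.

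Put $\rho(s)=f(s,0)/g(s,0)$. On a late phase $k$, both the size and the variation of $f/g-\rho(s)$ are at most $Ks^{k-2b}\le K2^{2b-k}$, which is summable in $k$. It follows also that the rational function $\rho$ is bounded near $0$. It is monotone there, so $\rho(s(v))$ has bounded variation near $0$. Hence $f/g$ has bounded variation.

Q.E.D.

## 5 Simulated Annealing with Temperature-Dependent Generation

Generation probabilities that sum to 1 can all be non-increasing only if they are constant. So (Y1) excludes normalized generation rules that really depend on the temperature, such as those of [5, Section 5]. Theorem 4.1 covers them, because it needs only (C) and (1).

Let $S=A^d$ for a finite alphabet $A$, and let $N_X$ consist of the configurations at Hamming distance $1,\dots,M$ from $X$, where $M\le d$. At temperature $T$, draw $\xi\in\{1,\dots,M\}$ with probability proportional to $f_T(\xi)$, and choose $Y$ uniformly at Hamming distance $\xi$. Accept it with probability $\min\{1,e^{-(c_Y-c_X)/T}\}$. Let $\Delta$ be the largest cost difference between neighbours. We consider three choices.

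| Generation function | $f_T(\xi)$ | $\kappa$ |
|---|---|---|
| Normal | $e^{-\xi^2/(2T)}$ | $(M^2-1)/2$ |
| Exponential | $e^{-\xi/T}$ | $M-1$ |
| Cauchy | $1/(\xi^2+T^2)$ | $0$ |

**Corollary 5.1** *Let $N,t\ge1$ be integers, let $\ln^{(i)}$ be the $i$-fold logarithm, and choose $n_0$ with $\ln^{(N)}n_0>0$. In each of the three cases, the distribution of SA tends to the uniform distribution on $S^*$ if*

$$T_n=\frac{\lambda}{\sum_{i=1}^N\ln^{(i)}(\lfloor n/t\rfloor+n_0)},\qquad\lambda\ge(\kappa+\Delta)r .$$

*Proof:* Since $f_T$ is decreasing,

$$g^-\ge\frac{f_T(M)}{|S|\,M\,f_T(1)}\ge\gamma e^{-\kappa/T},\qquad\gamma=\frac1{|S|M^3}.$$

Take $\varepsilon_n=\gamma e^{-(\kappa+\Delta)/T_n}$. With $x=\lfloor n/t\rfloor+n_0$,

$$\varepsilon_n^{\,r}\ge\gamma^re^{-\lambda/T_n}=\frac{\gamma^r}{x\,\ln x\cdots\ln^{(N-1)}x}.$$

The sum of these terms over $n=kr$ diverges, so (C) holds.

The generation probabilities are symmetric, so detailed balance gives $1/\pi_X(n)=\sum_Ye^{(c_X-c_Y)/T_n}$. This is a convex function of $1/T_n$, and hence is eventually monotone in $n$. So (1) holds. The limit $\pi^*$ is uniform on $S^*$, and Theorem 4.1 applies.

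Q.E.D.

For these spaces this recovers Corollaries 5.1–5.3 of [5], where the larger values $M^2/2$, $M$ and $1$ appear in place of $\kappa$.

## 6 Conclusion

Each hypothesis of Yao's convergence theorem has one role in the proof. Slow cooling makes resets occur infinitely often. An ordered regular CAM or RCBV extension makes corrections occur finitely often. Together they make SA eventually identical to a process that is stationary for the current transition matrix at every step.

The cooling condition is only sufficient. For standard SA, Hajek [4] found the exact threshold in terms of the depths of local minima. It would be interesting to know whether resets adapted to the cost landscape give an equally short proof of that result.

## References

[1] S. Kirkpatrick, C. D. Gelatt, and M. P. Vecchi. Optimization by simulated annealing. *Science*, 220:671–680, 1983.

[2] S. Geman and D. Geman. Stochastic relaxation, Gibbs distributions, and the Bayesian restoration of images. *IEEE Trans. on Pattern Analysis and Machine Intelligence*, 6:721–741, 1984.

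[3] D. Mitra, F. Romeo, and A. Sangiovanni-Vincentelli. Convergence and finite-time behavior of simulated annealing. *Advances in Applied Probability*, 18:747–771, 1986.

[4] B. Hajek. Cooling schedules for optimal annealing. *Mathematics of Operations Research*, 13:311–329, 1988.

[5] X. Yao. Simulated annealing with extended neighbourhood. *International Journal of Computer Mathematics*, 40:169–189, 1991.

[6] D. L. Isaacson and R. W. Madsen. *Markov Chains: Theory and Applications.* John Wiley & Sons, 1976.

[7] S. Anily and A. Federgruen. Ergodicity in parametric nonstationary Markov chains: an application to simulated annealing methods. *Operations Research*, 35:867–874, 1987.

[8] R. W. Madsen and D. L. Isaacson. Strongly ergodic behavior for non-stationary Markov processes. *Annals of Probability*, 1:329–335, 1973.

[9] G. Winkler. *Image Analysis, Random Fields and Markov Chain Monte Carlo Methods.* Springer, 2nd edition, 2003.

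[10] D. Griffeath. Uniform coupling of non-homogeneous Markov chains. *Journal of Applied Probability*, 12:753–762, 1975.

[11] R. Douc, E. Moulines, and J. S. Rosenthal. Quantitative bounds on convergence of time-inhomogeneous Markov chains. *Annals of Applied Probability*, 14:1643–1665, 2004.

[12] A. A. Borovkov and S. G. Foss. Stochastically recursive sequences and their generalizations. *Siberian Advances in Mathematics*, 2(1):16–81, 1992.

[13] J. G. Propp and D. B. Wilson. Exact sampling with coupled Markov chains and applications to statistical mechanics. *Random Structures and Algorithms*, 9:223–252, 1996.

[14] T. Lindvall. *Lectures on the Coupling Method.* John Wiley & Sons, 1992.

[15] A. D. Ventcel and M. I. Freidlin. On small random perturbations of dynamical systems. *Russian Mathematical Surveys*, 25(1):1–55, 1970.

[16] J. Pitman and W. Tang. Tree formulas, mean first passage times and Kemeny's constant of a Markov chain. *Bernoulli*, 24:1942–1972, 2018. arXiv:1603.09017.
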